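# Weights for Sparse Kaczmarz with Averaging: Semi-Random Sparse Recovery with Bounded Rows Takes $\tilde\Theta(s^{1/4})$ Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse Kaczmarz method with averaging replaces many row steps by one weighted sum, which can be computed in parallel. We determine how many such parallel operations are needed when good weights exist but are unknown. Let $A$ have entries in $[-1,1]$. Suppose that unknown nonnegative row weights, of sum at most $\beta$, turn $A$ into a restricted isometry of order $Cs$, where $C$ is a large absolute constant. This covers a random measurement matrix to which an adversary has added bounded, consistent equations.

We give a randomized rule for the weights with which a restarted sparse Kaczmarz method finds an $s$-sparse solution to relative accuracy $\varepsilon$, with high probability, using $\tilde O((\beta s)^{1/4}\log(1/\varepsilon))$ products with $A$ and $A^T$. The best bound we know to follow from earlier work has exponent $1/3$. We also show that the exponent of $s$ is optimal. Every randomized algorithm that accesses $A$ only through products needs $\Omega(s^{1/4}/\sqrt{\log s})$ of them on a family with $\beta=O(\log s)$ and dimensions polynomial in $s$, although 99% of the rows are Gaussian.

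## 1 Introduction

We study the recovery of an $s$-sparse vector $\hat x\neq0$ from a linear system

$$Ax=b,\qquad b=A\hat x, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has rows $a_i^T$. The sparse Kaczmarz method with averaging of Tondji and Lorenz [1] takes steps of the form

$$x^*_{k+1}=x^*_k-\sum_{i}w_{k,i}\,(\langle a_i,x_k\rangle-b_i)\,a_i,\qquad x_{k+1}=S_\lambda(x^*_{k+1}). \tag{2}$$

Here $S_\lambda$ is soft shrinkage, and the weights $w_{k,i}\ge0$ absorb the batch, the row normalization and the relaxation. A step consists of one product with $A$ and one with $A^T$. With enough processors, the number of products therefore governs the running time.

The speedup guaranteed in [1] is at most $\|A\|_F^2/\|A\|^2$. This ratio drops to about $1$ if many nearly parallel equations are appended to a good system. Suitable weights would undo the damage, but [1] leaves open how to choose them. We ask how many products are needed if we know only that suitable weights exist.

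**Assumption 1.** Let $\Gamma=48$, $K=25\Gamma^4s\le n$ and $\beta\ge1$. All entries of $A$ lie in $[-1,1]$. There is an unknown vector $\hat w\ge0$ with $\sum_i\hat w_i\le\beta$ such that

$$\tfrac12\|v\|^2\le\sum_i\hat w_i\langle a_i,v\rangle^2\le\tfrac32\|v\|^2\qquad\text{for all $2K$-sparse }v. \tag{3}$$

For example, suppose that $Cs\log n$ unknown rows consist of independent random signs and the other rows are arbitrary with entries in $[-1,1]$. Then Assumption 1 holds with high probability, with $\beta=1$. Rescaled Gaussian rows give $\beta=O(\log(mn))$.

### 1.1 Related Work

**Sparse Kaczmarz and averaging.** The sparse Kaczmarz method goes back to [2], and its randomized version converges linearly [3]. Averaging was analyzed for $\lambda=0$ in [4] and for $\lambda>0$ in [1]. Later work added acceleration [5] and weights adapted to noise [6]. The rates depend on singular values of the given or explicitly weighted matrix and of its submatrices. Assumption 1 does not control these quantities.

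**Semi-random systems.** If some row scaling makes $A$ well conditioned on all of $\mathbb R^n$, Jambulapati et al. [7] find one at the cost of polylogarithmically many products. This approach does not transfer to (3), because restricted isometry is hard to verify.

Kelner, Li, Liu, Sidford and Tian [8] introduced semi-random sparse recovery with bounded rows. Theirs is the closest earlier work, and Assumption 1 is a weighted form of their model. They recover $\hat x$ in nearly linear time by computing new weights for every step, one sampled row at a time. We use their idea of seeking a step that is a short vector plus a vector with small entries. Our question is how far the computation can be parallelized.

**Matrix–vector complexity.** Halving the error in (1) reduces to a matrix game (Section 3). Mirror prox [9] then uses $\tilde O((\beta s)^{1/2})$ products, and the game solver of Karmarkar, O'Carroll and Sidford [10] uses $\tilde O((\beta s)^{1/3})$. Lower bounds are known for games [11], linear systems [12] and eigenvectors [13]. They do not address the promise (3).

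### 1.2 Contribution and Organization

Our method is Algorithm 1. Its subroutine WEIGHTS is given in Section 4.

> **Algorithm 1** (restarted sparse Kaczmarz with adaptive averaging)
>
> Input: $b,s,\beta$, a radius $R\ge\|\hat x\|$ and a number of stages $N$.
>
> Set $\bar x=0$, run the following stage $N$ times, and return $\bar x$.
>
> 1. Set $x^*=0$ and $\lambda=R/\sqrt{2s}$.
> 2. Set $x=\bar x+S_\lambda(x^*)$, $r=b-Ax$ and $I=\{i:|r_i|\ge R/(16\sqrt\beta)\}$. For $i\in I$ define $g_i=Ra_i/(24r_i)$.
> 3. Call WEIGHTS on $(g_i)_{i\in I}$. If it returns a probability vector $\bar\pi$ and $u=\sum_i\bar\pi_ig_i$ satisfies $\|u\|_{(K)}\le\Gamma$, set $x^*\leftarrow x^*+Ru/(2\Gamma^3)$ and go to line 2.
> 4. Otherwise set $\bar x\leftarrow H_s(x)$ and $R\leftarrow R/2$, and end the stage.

Line 3 is the step (2) with weights proportional to $\bar\pi_i/r_i^2$. The vectors $g_i$ are used only through products with $A$ and $A^T$. We prove two results.

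- Under Assumption 1, with high probability, Algorithm 1 halves its error bound with $O(1)$ averaged steps. Finding their weights takes $\tilde O((\beta s)^{1/4})$ products (Theorem 4.4). The method also tolerates entrywise bounded noise (Theorem 4.5).
- No method that accesses $A$ only through products has a smaller worst-case exponent of $s$ (Theorem 5.2). This holds for all batch sizes, weights and momentum rules, and with unlimited computation between products.

The proofs use several known ideas. The filter comes from robust mean estimation [14, 15], and the division into heavy and light rounds resembles width reduction [16]. Restarts with hard thresholding appear in [8, 17]. The lower bound combines a chain construction in the tradition of [18] with the second moment method for sparse detection [19] and truncated likelihoods as in [13].

Section 2 collects tools and Section 3 gives two interpretations. Section 4 proves the upper bound, Section 5 proves the lower bound, and Section 6 concludes.

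### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms. The map $H_s$ keeps $s$ entries of largest modulus and sets the rest to zero, and $\|u\|_{(K)}=\|H_K(u)\|$ is a norm. Soft shrinkage is $S_\lambda(t)=\operatorname{sign}(t)\max\{|t|-\lambda,0\}$, applied entrywise. For masses $\pi\ge0$ we put $|\pi|=\sum_i\pi_i$.

A *product* is one evaluation of $Az$ or $A^Ty$ in exact arithmetic. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides logarithmic factors.

## 2 Basic notions

The function $f(x)=\lambda\|x\|_1+\frac12\|x\|^2$ has conjugate $f^*(z)=\frac12\|S_\lambda(z)\|^2$, with $\nabla f^*=S_\lambda$. If $J$ contains the supports of $S_\lambda(z)$ and $S_\lambda(z+h)$, then

$$f^*(z+h)\le f^*(z)+\langle S_\lambda(z),h\rangle+\tfrac12\|h_J\|^2. \tag{4}$$

Indeed, $S_\lambda$ is $1$-Lipschitz in each coordinate, and coordinates outside $J$ contribute to neither side.

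**Lemma 2.1.**

(a) If $\|Bv\|\le\gamma\|v\|$ for all $K$-sparse $v$, then $\|Bv\|\le\gamma(\|v\|+\|v\|_1/\sqrt K)$ for all $v$.

(b) If $0\preceq M'\preceq M$ and $q\ge1$, then $\operatorname{tr}M'^{\,q+1}\le\operatorname{tr}(M'M^q)$.

*Proof.* (a) Split $v$ into groups of $K$ entries in order of decreasing modulus. Each group after the first has Euclidean norm at most $K^{-1/2}$ times the $\ell_1$-norm of its predecessor. Apply the triangle inequality.

(b) Let $e_j$ be orthonormal eigenvectors of $M'$ with eigenvalues $\mu_j$. Jensen's inequality gives $e_j^TM^qe_j\ge(e_j^TMe_j)^q\ge\mu_j^q$. Multiply by $\mu_j$ and sum. ∎

We also use the tail bound $\mathbb P(|\chi^2_\ell/\ell-1|>1/3)\le2e^{-\ell/72}$ and two standard theorems.

**Theorem 2.2** ([20, Theorem 9.2]). If $m_0\ge CK\log n$, then $m_0$ independent standard Gaussian rows with weights $1/m_0$ satisfy (3) with probability at least $1-2e^{-cm_0}$.

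**Theorem 2.3** ([21, Theorem 6.10]). Let $X$ have independent entries, each confined to an interval of length $D$. If $F$ is convex and $1$-Lipschitz, then $\mathbb P(F(X)>\mathbb EF(X)+Dt)\le e^{-t^2/2}$ for all $t>0$.

## 3 Interpretations

### 3.1 A matrix game

Let $\bar x$ be $s$-sparse with $\|\bar x-\hat x\|\le R$. The problem

$$\min_{\|h\|_1\le\sqrt{2s}R}\|A(\bar x+h)-b\|_\infty$$

is a bilinear game with value $0$. Condition (3) and the splitting in Lemma 2.1(a) give

$$\|v\|\le\sqrt{2\beta}\,\|Av\|_\infty+3\|v\|_1/\sqrt K\qquad\text{for all }v.$$

A feasible $h$ of value at most $R/(16\sqrt\beta)$ therefore has $\|\bar x+h-\hat x\|\le R/4$. So a stage amounts to solving a normalized game to accuracy $\epsilon\asymp(\beta s)^{-1/2}$. The solvers in [9] and [10] take $\tilde O(\epsilon^{-1})$ and $\tilde O(\epsilon^{-2/3})$ products, which gives the bounds quoted above.

### 3.2 Finding a short average

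With exact data, every $g_i$ in Algorithm 1 satisfies $\langle g_i,\hat x-x\rangle=R/24$. Hence every convex combination of the $g_i$ points towards the solution, and we only need one of small norm. While the error is large, the hidden weights provide the following promise.

**(P)** We have $\|g_i\|_\infty\le\sqrt\beta$ for all $i\in I$. Some probability vector $\pi^*$ on $I$ satisfies $\sum_i\pi_i^*\langle g_i,v\rangle^2\le\frac16\|v\|^2$ for all $K$-sparse $v$.

Under (P) we may safely downweight points that cause a large second moment on a chosen set of coordinates. If this removes much mass, we have made progress that can be repeated only a limited number of times. If it removes little, we will see that the remaining coordinates of the average are small. Balancing the two cases gives the exponent $1/4$.

## 4 Convergence analysis

For positive masses $\pi$ on $I$, let $u(\pi)=\sum_i\pi_ig_i/|\pi|$. Call $p\in[0,1]^n$ *admissible* if $\sum_jp_j\le2K$. Put $q=\lceil\log_2n\rceil$. The sketch size $\ell$ is fixed in Section 4.1.

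> **FILTER$(\pi,p)$**
>
> Put $h_i=\operatorname{Diag}(p)^{1/2}g_i$ and repeat the following pass.
>
> 1. Let $M=\sum_i\pi_ih_ih_i^T$. Compute $Y=M^qG$ for a fresh standard Gaussian $G\in\mathbb R^{n\times\ell}$.
> 2. Compute $c_i=\|Y^Th_i\|^2/\|Y\|_F^2$ and $\mu=\sum_i\pi_ic_i$, with $c_i=0$ if $Y=0$. If $\mu\le32|\pi|$, return $\pi$.
> 3. Find $\theta\in[0,\log m]$ with $\mu/16\le\sum_i\pi_ic_ie^{-\theta c_i}\le\mu/8$. Set $\pi_i\leftarrow\pi_ie^{-\theta c_i}$.
>
> Abort if no such $\theta$ exists, if $|\pi|<1/m$, or if the number of passes exceeds $2+(2q+1)\log_2(2m^2K\beta)$.

The matrix $M$ is never formed, and a pass takes $(2q+1)\ell$ products. Call a pass *accurate* if $M=0$ or

$$\tfrac12\bar c_i\le c_i\le2\bar c_i\quad\text{for all }i,\qquad\text{where }\bar c_i=\frac{h_i^TM^{2q}h_i}{\operatorname{tr}M^{2q}}.$$

Apply the $\chi^2$ bound to $\|Y^Th\|^2$, with $h$ ranging over the $h_i$ and the coordinate vectors. Given the past, a pass is then accurate with probability at least $1-2(m+n)e^{-\ell/72}$.

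**Lemma 4.1.** Assume (P). Starting from $\pi=(1,\dots,1)$, apply FILTER repeatedly with arbitrary admissible vectors $p$. If all passes are accurate, then no call aborts, and each call returns masses with

$$\sum_jp_j\,u(\pi)_j^2\le12^2. \tag{5}$$

*Proof.* For a unit vector $\xi$, the vector $v=\operatorname{Diag}(p)^{1/2}\xi$ has $\|v\|\le1$ and $\|v\|_1\le\sqrt{2K}$. Lemma 2.1(a) gives $\sum_i\pi_i^*\langle h_i,\xi\rangle^2\le(1+\sqrt2)^2/6\le1$. Hence $\sum_i\pi_i^*c_i\le1$ in every pass.

*The mass stays large.* By continuity, some $\theta>0$ satisfies the two inequalities in line 3. For $0\le t\le\theta$,

$$\frac{d}{dt}\log\sum_i\pi_ie^{-tc_i}\le-\frac{\mu/16}{|\pi|}\le-2.$$

Let $\Theta$ be the sum of this $\theta$ and all earlier ones, over all calls. The updated masses satisfy

$$-\Theta\le\sum_i\pi_i^*\log\pi_i\le\log|\pi|\le\log m-2\Theta.$$

Thus $\theta\le\Theta\le\log m$ and $|\pi|\ge1/m$.

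*There are few passes.* Let $M'\preceq M$ be the matrix after line 3. Lemma 2.1(b) and accuracy give

$$\operatorname{tr}M'^{\,2q+1}\le\operatorname{tr}(M'M^{2q})\le2\cdot\frac\mu8\operatorname{tr}M^{2q}\le\frac12\operatorname{tr}M^{2q+1}.$$

At the start of a call, $\operatorname{tr}M\le2mK\beta$. Whenever line 3 is reached, $\|M\|\ge\mu>1/m$. So line 3 is executed at most $1+(2q+1)\log_2(2m^2K\beta)$ times per call.

*The output is short.* This is clear if $M=0$. Otherwise the power mean inequality gives

$$2\mu\ge\frac{\operatorname{tr}M^{2q+1}}{\operatorname{tr}M^{2q}}\ge n^{-1/(2q)}\|M\|\ge\tfrac12\|M\|.$$

On return we therefore have $\|M\|\le128|\pi|$. By Jensen's inequality, the left side of (5) is at most $\|M\|/|\pi|$. ∎

The next routine chooses the vectors $p$. Its parameters are

$$\Delta=(\beta K)^{-1/4},\qquad\zeta=\frac{12}{\sqrt K}+4\sqrt\beta\,\Delta,\qquad T=\lceil\zeta\sqrt K\log n\rceil.$$

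> **WEIGHTS**
>
> Set $\pi_i=1$ for $i\in I$ and $p_j=K/n$ for all $j$. Repeat the following round until $T$ rounds have been light.
>
> 1. Let $J$ index $K$ entries of $u(\pi)$ of largest modulus. Let $p'$ equal $1$ on $J$ and $p$ elsewhere. Compute $\pi'=\text{FILTER}(\pi,p')$.
> 2. If $|\pi'|<(1-\Delta)|\pi|$, the round is *heavy*; go to line 4.
> 3. Otherwise the round is *light*. Record $\pi'/|\pi'|$. Put $\varphi_j=u(\pi')_j$ if $p'_j\le\frac12$, and $\varphi_j=0$ otherwise. Multiply each $p_j$ by $1+|\varphi_j|/\zeta$ and rescale $p$ to have sum $K$.
> 4. Set $\pi\leftarrow\pi'$.
>
> Return the mean $\bar\pi$ of the recorded vectors. Return nothing if $I$ is empty or FILTER aborts.

**Lemma 4.2.** WEIGHTS performs $O((\beta K)^{1/4}\log(mn))$ rounds. If (P) holds and all passes are accurate, it returns $\bar\pi$ with $\|u(\bar\pi)\|_{(K)}\le43$.

*Proof.* The mass never increases and stays in $[1/m,m]$ until an abort. So there are at most $2\Delta^{-1}\log m$ heavy rounds. Also $T\le1+(12+4(\beta K)^{1/4})\log n$. This proves the first claim.

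For the second, we show by induction that $p\le1$, so that $p'$ is admissible and Lemma 4.1 applies. Consider a light round and write $u=u(\pi)$, $u'=u(\pi')$. Since $\pi'\le\pi$, the normalized masses differ by at most $2\Delta$ in $\ell_1$. Therefore

$$\|u'-u\|_\infty\le2\sqrt\beta\,\Delta.$$

By (5), some $j_0\in J$ has $|u'_{j_0}|\le12/\sqrt K$. For $j\notin J$, the choice of $J$ gives

$$|u'_j|\le|u_{j_0}|+2\sqrt\beta\,\Delta\le|u'_{j_0}|+4\sqrt\beta\,\Delta\le\zeta.$$

Hence $\|\varphi\|_\infty\le\zeta$. Only entries $p_j\le\frac12$ are increased, each by a factor of at most $2$, so $p\le1$ is preserved.

By Cauchy–Schwarz and (5), $\sum_jp_j|\varphi_j|\le12\sqrt K$. The rescaling thus divides $p$ by at most $\exp(12/(\zeta\sqrt K))$. Let $\varphi^1,\dots,\varphi^T$ be the vectors from the light rounds. Using $\log(1+t)\ge t/2$ on $[0,1]$, we obtain at the end

$$0\ge\log p_j\ge-\log n+\frac1{2\zeta}\sum_{t=1}^T|\varphi^t_j|-\frac{12T}{\zeta\sqrt K}.$$

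Every entry of $T^{-1}\sum_t\varphi^t$ therefore has modulus at most $26/\sqrt K$, so this vector has $\|\cdot\|_{(K)}$-norm at most $26$.

In each light round, $u'-\varphi$ is supported where $p'_j>\frac12$. So (5) gives $\|u'-\varphi\|\le12\sqrt2<17$. Averaging and adding the two bounds proves the claim. ∎

We analyze one stage with noise included, since this needs no extra work.

**Lemma 4.3.** Let Assumption 1 hold, and run a stage with data $b^\delta$ such that $\|b^\delta-A\hat x\|_\infty\le R/(32\sqrt\beta)$. Suppose that $\bar x$ is $s$-sparse, $\|\bar x-\hat x\|\le R$, and all passes are accurate. Then the stage takes at most $6\Gamma^4$ averaged steps and ends with $\|H_s(x)-\hat x\|\le R/2$.

*Proof.* Put $\hat d=\hat x-\bar x$ and $e=\hat x-x=\hat d-S_\lambda(x^*)$. For $i\in I$ the noise is at most $|r_i|/2$, so $\langle a_i,e\rangle/r_i\ge\frac12$. Every accepted $u$ therefore satisfies $\langle u,e\rangle\ge R/\Gamma$.

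Let $\tau=R/(2\Gamma^3)$. After $t\le7\Gamma^4$ steps,

$$\|x^*\|_{(K)}\le t\tau\Gamma\le3.5\,\Gamma^2R<\lambda\sqrt K,$$

so $S_\lambda(x^*)$ is $K$-sparse. Consider the Bregman distance

$$D(x^*)=f^*(x^*)-\langle x^*,\hat d\rangle+f(\hat d)\ge0.$$

Since $\hat d$ is $2s$-sparse, $D(0)\le\frac32R^2$. For each of the first $7\Gamma^4$ steps, (4) with $|J|\le2K$ gives

$$D(x^*+\tau u)\le D(x^*)-\frac{\tau R}{\Gamma}+\tau^2\Gamma^2=D(x^*)-\frac{R^2}{4\Gamma^4}.$$

Hence there are at most $6\Gamma^4$ steps, and $e$ is $2K$-sparse throughout.

Suppose that $\|e\|\ge R/4$ in line 2. By (3),

$$\sum_{i\in I}\hat w_ir_i^2\ge\Big(\frac{R}{4\sqrt2}-\frac R{32}\Big)^2-\frac{R^2}{256}\ge\frac{R^2}{64}.$$

Take $\pi_i^*$ proportional to $\hat w_ir_i^2$ on $I$. For $K$-sparse $v$,

$$\sum_i\pi_i^*\langle g_i,v\rangle^2\le\frac{64}{24^2}\cdot\frac32\|v\|^2=\frac16\|v\|^2.$$

Also $\|g_i\|_\infty\le\frac{16}{24}\sqrt\beta$. Thus (P) holds, and by Lemma 4.2 the step is accepted. The stage can therefore end only when $\|e\|<R/4$. As $\hat x$ is $s$-sparse, $\|H_s(x)-\hat x\|\le2\|e\|\le R/2$. ∎

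### 4.1 General Convergence Result

For $N$ stages and a failure probability $\vartheta\in(0,1)$, put $L=\log(mn\beta N/\vartheta)$ and $\ell=\lceil CL\rceil$.

**Theorem 4.4** (exact data). Let Assumption 1 hold, let $b=A\hat x$ with $\hat x$ $s$-sparse, and let $\varepsilon\in(0,1)$. Run Algorithm 1 with

$$R=\sqrt{2\beta}\,\|b\|_\infty,\qquad N=\lceil\log_2(\sqrt{2\beta s}/\varepsilon)\rceil.$$

With probability at least $1-\vartheta$, it returns $\bar x$ with $\|\bar x-\hat x\|\le\varepsilon\|\hat x\|$ after $O(N)$ averaged steps and

$$O\big((\beta s)^{1/4}L^5N\big)$$

products. It uses $O((m+n)L)$ further operations per product.

*Proof.* Condition (3) and the entry bound give $\|\hat x\|\le R\le\sqrt{2\beta s}\,\|\hat x\|$. While all passes are accurate, Lemma 4.3 applies to each stage in turn. This gives the error bound and $O(N)$ calls of WEIGHTS.

Each call has $O((\beta s)^{1/4}L)$ rounds, each round has $O(L^2)$ passes, and each pass takes $O(L^2)$ products. For large $C$, a union bound shows that all these passes are accurate with probability at least $1-\vartheta$.

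Since $c_i\le2K\beta$, the values of $\theta$ satisfying the two inequalities in FILTER form an interval of length at least $(\log2)/(2K\beta)$. Bisection finds one in $O(L)$ steps. The remaining work consists of entrywise operations, sums and selections of largest entries. ∎

### 4.2 Noisy right hand sides

**Theorem 4.5** (noisy data). Let Assumption 1 hold, let $\hat x$ be $s$-sparse, and let $\|b^\delta-A\hat x\|_\infty\le\delta$. Choose $\varepsilon>0$ and $R\ge\|\hat x\|$ with $32\sqrt\beta\,\delta\le\varepsilon<R$, and put $N=\lceil\log_2(R/\varepsilon)\rceil$. With probability at least $1-\vartheta$, Algorithm 1 applied to $b^\delta$ returns $\bar x$ with $\|\bar x-\hat x\|\le\varepsilon$, within the cost bounds of Theorem 4.4.

*Proof.* Every stage starts with a radius larger than $\varepsilon$, so Lemma 4.3 applies. The rest of the preceding proof is unchanged. ∎

## 5 Optimality

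A *product algorithm* receives $b$ and the problem parameters, and learns about $A$ only through adaptively chosen products. It may use randomness and arbitrary measurable computation.

We spread the solution over $k$ blocks of columns and force the algorithm to discover them in order. We first show that one block is indistinguishable from noise until the queries correlate with its contribution to $b$.

### 5.1 Hiding one block

Let $d\le m$, and divide $dn_0$ columns into $d$ groups of size $n_0=m^{40}$. Let $\sigma$ contain one uniformly random column from each group. Let $v$ be supported on $\sigma$, where it equals an independent uniform point $\omega$ of the unit sphere of $\mathbb R^d$. For $\alpha\in\mathbb R^m$ and an independent standard Gaussian matrix $G$, define

$$X=\alpha v^T+G(I-vv^T). \tag{6}$$

Given $v$, this is a standard Gaussian matrix conditioned on $Xv=\alpha$.

In round $t$, a *strategy* chooses $y_t,z_t$ from the earlier answers and receives $X^Ty_t$ and $Xz_t$. We use the standard fact that adaptivity does not enter likelihoods. The conditional densities of successive answers, and the conditional law of $X$ given a transcript, depend on the queries but not on the rule that chose them. They may therefore be computed for fixed queries.

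**Lemma 5.1.** Let $m$ be sufficiently large, $2T+6\le d\le m$ and $\|\alpha\|\le m$. Consider a deterministic strategy with $T$ rounds, which may depend on $\alpha$. Suppose that its vectors $y_t$ are always orthonormal and satisfy $\sum_t\langle y_t,\alpha\rangle^2\le d/2$. Then:

(a) Its transcripts under (6) and under $X=G$ have total variation distance at most $1/m$.

(b) Under (6), with probability at least $1-1/m$, the projection of $v$ onto $\operatorname{span}(z_1,\dots,z_T)$ has norm at most $1/m$.

*Proof.* We may take the $z_t$ orthonormal, replacing redundant ones by new directions. Let $Y_t,Z_t$ have the first $t$ queries as columns, and put

$$u_t=X^Ty_t,\qquad r_t=(I-Y_{t-1}Y_{t-1}^T)Xz_t,\qquad\kappa_t=\langle y_t,\alpha\rangle.$$

Write $\mathbb P_0$ for the law with $X=G$, $\mathbb P$ for the law under (6), and $\mathbb P_\sigma$ for the latter given $\sigma$. Under $\mathbb P_0$, given the earlier rounds and $r_t$,

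$$u_t\sim\mathcal N\Big(\sum_{i\le t}\langle y_t,r_i\rangle z_i,\ I-Z_tZ_t^T\Big). \tag{7}$$

Let $\epsilon=m^{-6}$, and let $\mathcal G_{\sigma,t}$ be the event that

$$\|(z_i)_\sigma\|\le\epsilon\quad\text{and}\quad\|r_i\|\le2\sqrt m\qquad\text{for all }i\le t.$$

*Step 1: the likelihood ratio.* For fixed queries, the first $t$ rounds reveal exactly $U=Y_t^TX$ and $W=(I-Y_tY_t^T)XZ_t$. Given $v$, these two matrices are independent.

Let $U_\sigma$ consist of the columns of $U$ in $\sigma$. By (7), it has full row rank $\mathbb P_0$-almost surely on $\mathcal G_{\sigma,t}$. For fixed $U_\sigma$, the vector $U_\sigma\omega$ has the continuous density

$$F_{\sigma,t}(\kappa)=c_{d,t}\det(U_\sigma U_\sigma^T)^{-1/2}\big(1-\kappa^T(U_\sigma U_\sigma^T)^{-1}\kappa\big)_+^{(d-t-2)/2}.$$

Let $\phi$ be the standard normal density. By Bayes' rule, the likelihood ratio of $U$ is $F_{\sigma,t}(\kappa)/\prod_i\phi(\kappa_i)$. This holds for every $\kappa$ by dominated convergence, since the determinant factor is integrable under the Gaussian law.

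Put $\psi=Z_t^Tv$. In an orthonormal basis of the complement of the range of $Y_t$, the rows of $W$ are independent with laws $\mathcal N(\alpha'_i\psi,I-\psi\psi^T)$, where $\|\alpha'\|\le m$. On $\mathcal G_{\sigma,t}$ we have $\|\psi\|\le\sqrt T\epsilon$ and $\|W\|_F\le2m$. The log-likelihood ratio of $W$ is then $O(m^2\|\psi\|)=O(m^{-3})$, uniformly in $\omega$. Hence, on the first $t$ rounds,

$$\mathbf 1_{\mathcal G_{\sigma,t}}\,d\mathbb P_\sigma=(1+O(m^{-3}))\,\Lambda_{\sigma,t}\,d\mathbb P_0,\qquad\Lambda_{\sigma,t}=\mathbf 1_{\mathcal G_{\sigma,t}}\frac{F_{\sigma,t}(\kappa)}{\prod_{i\le t}\phi(\kappa_i)}. \tag{8}$$

We set $\Lambda_{\sigma,0}=1$.

*Step 2: second moments.* Fix supports $\sigma,\sigma'$. Let $v,v'$ have independent spherical coefficients on them, and put $\theta=|\langle v,v'\rangle|$. We claim that

$$\mathbb E_0[\Lambda_{\sigma,t}\Lambda_{\sigma',t}]\le(1+O(m^{-3}))\,\mathbb E_{\omega,\omega'}\Xi,\qquad\Xi=(1-\theta^2)^{-T/2}e^{d\theta/2}. \tag{9}$$

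Let $\chi_h$ be the uniform density on $[-h,h]$, with $h\le\epsilon$. By continuity,

$$F_{\sigma,t}(\kappa)=\lim_{h\to0}\mathbb E_\omega\prod_{i\le t}\chi_h(\langle u_i,v\rangle-\kappa_i).$$

By Fatou's lemma and Fubini's theorem, it suffices to bound $\mathbb E_0\prod_{i\le t}Q_i$ for fixed $v,v'$ with $\theta<1$, where

$$Q_i=\mathbf 1_{\mathcal G_{\sigma,i}\cap\mathcal G_{\sigma',i}}\,\frac{\chi_h(\langle u_i,v\rangle-\kappa_i)\,\chi_h(\langle u_i,v'\rangle-\kappa_i)}{\phi(\kappa_i)^2}.$$

Condition on the earlier rounds and on $r_i$. This determines $\kappa_i$ and the indicator. If the indicator is $1$, then by (7) the projection of $u_i$ onto $\operatorname{span}(v,v')$ is Gaussian. Its mean $\mu$ has norm at most $3m^{3/2}\epsilon$, and its covariance lies between $(1-2T\epsilon^2)I$ and $I$.

Let $x$ be a point of this plane whose inner products with $v$ and $v'$ are both within $h$ of $\kappa_i$. Testing against $v+v'$ gives $\|x\|\ge(|\kappa_i|-h)\sqrt{2/(1+\theta)}$. Therefore

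$$\tfrac12\|x-\mu\|^2\ge\frac{(|\kappa_i|-h-\|\mu\|)_+^2}{1+\theta}\ge(1-\theta)\kappa_i^2-8m^{3/2}\epsilon|\kappa_i|.$$

The map $x\mapsto(\langle x,v\rangle,\langle x,v'\rangle)$ has Jacobian $\sqrt{1-\theta^2}$. The conditional expectation of $Q_i$ is thus at most

$$B_i=\frac{\exp(\theta\kappa_i^2+8m^{3/2}\epsilon|\kappa_i|)}{(1-2T\epsilon^2)\sqrt{1-\theta^2}}.$$

It follows that $\mathbb E_0\prod_i(Q_i/B_i)\le1$. Since $\sum_i\kappa_i^2\le d/2$ and $\sum_i|\kappa_i|\le m$, we always have $\prod_iB_i\le(1+O(m^{-3}))\Xi$. This proves (9).

*Step 3: overlapping supports.* Let $o=|\sigma\cap\sigma'|$. If $o=0$, then $\Xi=1$. Otherwise let $\varrho\le1$ be the norm of $v$ on $\sigma\cap\sigma'$. Given $v$, the variable $\theta$ is distributed as $\varrho|\omega'_1|$, and $\omega'_1$ has density at most $\sqrt d\,(1-x^2)^{(d-3)/2}$. As $T+3\le d/2$,

$$\mathbb E_{\omega'}\Xi\le\sqrt d\int_{-1}^1e^{-dx^2/4+d\varrho|x|/2}\,dx\le2\sqrt d\,e^{d\varrho^2/4}.$$

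The product of $\varrho^2$ with an independent $\chi^2_d$ variable has law $\chi^2_o$. Jensen's inequality gives $\mathbb Ee^{d\varrho^2/4}\le\mathbb Ee^{\chi_o^2/4}=2^{o/2}$. For independent random supports, an overlap of size $o$ has probability at most $(d/n_0)^o$. Summing over $o$,

$$\mathbb E[\Xi\,\mathbf 1_{o\ge1}]\le6m^{3/2}/n_0. \tag{10}$$

*Step 4: the event $\mathcal G_{\sigma,T}$ is likely under $\mathbb P$.* Put $\eta_j=\mathbb E_\sigma[\Lambda_{\sigma,t-1}\mathbf 1_{j\in\sigma}]$. By (9) and (10), $\mathbb E_0\|\eta\|^2\le12m^{5/2}/n_0$. Markov's inequality and (8) give

$$\mathbb P\big(\mathcal G_{\sigma,t-1},\ \|(z_t)_\sigma\|>\epsilon\big)\le\frac2{\epsilon^2}\mathbb E_0\sum_jz_{t,j}^2\eta_j\le\frac2{\epsilon^2}\mathbb E_0\|\eta\|=O(m^{-6}).$$

Now suppose that $\mathcal G_{\sigma,t-1}$ holds and $\|(z_t)_\sigma\|\le\epsilon$. Given $v$ and the past, $r_t$ is Gaussian with covariance at most $I$ and mean

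$$\frac{\langle z_t,v\rangle}{1-\|\psi\|^2}\big((I-Y_{t-1}Y_{t-1}^T)\alpha-W\psi\big),$$

where $W,\psi$ refer to round $t-1$. This mean has norm at most $1$, so $\|r_t\|>2\sqrt m$ has probability at most $e^{-cm}$. Summing over $t$ gives $\mathbb P(\mathcal G_{\sigma,T})\ge1-O(m^{-5})$, which proves (b).

Finally put $\Lambda=\mathbb E_\sigma\Lambda_{\sigma,T}$. The last bound and (8) give $\mathbb E_0\Lambda\ge1-O(m^{-3})$. By (9) and (10), $\mathbb E_0\Lambda^2\le1+O(m^{-3})$. Hence $\mathbb E_0|\Lambda-1|=O(m^{-3/2})$. Since (8) also gives $d\mathbb P\ge(1-O(m^{-3}))\Lambda\,d\mathbb P_0$, part (a) follows. ∎

### 5.2 The lower bound

**Theorem 5.2.** For every sufficiently large $s$ there is a distribution of matrices $A$ and $s$-sparse vectors $\hat x$, with $m=\lceil Cs\log s\rceil$ and $n\le m^{41}$, for which the following hold as $s\to\infty$.

(a) With probability $1-o(1)$, Assumption 1 holds with $\beta=O(\log s)$. The weights $\hat w$ are uniform on at least 99% of the rows, and these rows are independent Gaussian vectors.

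(b) Every product algorithm that receives $b=A\hat x$ and uses at most $cs^{1/4}/\sqrt{\log s}$ products returns $x$ with $\|x-\hat x\|\le\frac12\|\hat x\|$ only with probability $o(1)$.

In particular, each such algorithm fails with probability $1-o(1)$ on some instance satisfying Assumption 1.

*Proof.* For a small constant $c_1$, put

$$k=\lfloor c_1s^{1/4}/\sqrt{\log m}\rfloor,\qquad d=\lfloor s/k\rfloor,\qquad p_0=1/(200k).$$

Then $d\ge k^3\log^2m/(2c_1^4)$.

*The instance.* Let $\gamma_1,\dots,\gamma_k\in\mathbb R^m$ be independent standard Gaussian vectors. Independently for each row $i$, define a Markov chain with $\xi_{i,1}=1$ and the following transitions.

- If $\xi_{i,j}=1$, then $\xi_{i,j+1}=1$ with probability $1-p_0$, and $\xi_{i,j+1}=1-1/p_0$ with probability $p_0$.
- If $\xi_{i,j}\ne1$, then $\xi_{i,j+1}=0$.

In both cases $\xi_{i,j+1}$ has conditional mean zero. Thus the few rows that leave state $1$ cancel, in expectation, all the rows that stay. Define

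$$(\rho_j)_i=\xi_{i,j}\sum_{l\ge j}(\gamma_l)_i,\qquad\rho_{k+1}=0,\qquad\alpha_j=\rho_j-\rho_{j+1}.$$

Given these vectors, draw independent pairs $(X_j,v_j)$ from (6) with $\alpha=\alpha_j$. With $\nu=C\sqrt{\log m}$, set

$$A=\nu^{-1}[X_1,\dots,X_k],\qquad\hat x=(v_1,\dots,v_k).$$

Then $\hat x$ is $s$-sparse, $\|\hat x\|^2=k$ and $b=\nu^{-1}\sum_j\alpha_j=\rho_1/\nu$.

Let $\mathcal E$ be the event that all sums $\sum_{l\ge j}(\gamma_l)_i$ have modulus at most $H=\sqrt{6k\log m}$. It has probability at least $1-2/m$. On $\mathcal E$, for small $c_1$,

$$\|\alpha_j\|_\infty\le2H/p_0\le\sqrt d,\qquad\text{and hence}\qquad\|\alpha_j\|\le m.$$

*Proof of (a).* Call row $i$ good if $\xi_{i,k}=1$. Each row is good independently with probability at least $0.995$, so 99% of the rows are good with probability $1-o(1)$. A good row has $(\alpha_j)_i=(\gamma_j)_i$ for all $j$. Given $\xi$ and the $v_j$, the good rows of $\nu A$ are therefore independent standard Gaussian vectors.

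Write $X_j=G_j+(\alpha_j-G_jv_j)v_j^T$. With probability $1-o(1)$, all entries of all $G_j$, $G_jv_j$ and $\sqrt d\,v_j$ are $O(\sqrt{\log m})$. On $\mathcal E$, the entries of $A$ then lie in $[-1,1]$ if the constant in $\nu$ is large. Give each of the $m_0$ good rows the weight $\nu^2/m_0$. Theorem 2.2 yields (3), with $\beta=\nu^2$.

*Proof of (b).* Fix the algorithm's random bits and a value of $\gamma$ in $\mathcal E$. Suppose the algorithm uses at most $k/2-1$ products. Treat each product as a round with a pair of queries $(y_t,z_t)$, and submit the output as the query $z_t$ of one further round. Pad to $k-1$ rounds. Make the $y_t$ orthonormal, replacing redundant ones by new directions. These changes only give the algorithm more information. Let $\Pi_t$ project onto $\operatorname{span}(y_1,\dots,y_t)$.

Introduce a referee who stops the run before answering round $t$ if $\|\Pi_t\alpha_j\|^2>d/2$ for some $j>t$. We show that this is unlikely.

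A *simulated* block $j$ answers in rounds $t<j$ with an independent standard Gaussian matrix. At round $j$ it draws $X_j$ from the conditional law of (6), given $\alpha_j$ and its own transcript, and uses that matrix from then on. If this law is undefined, it keeps the Gaussian matrix.

Replace the real blocks by simulated ones, one at a time. When replacing block $j$, condition on $\xi$ and on all randomness of the other blocks. The first $j-1$ rounds then form a strategy as in Lemma 5.1. After a stop, we pad it with vectors $y_t$ orthogonal to $\alpha_j$ and to the earlier ones. The two transcripts are within total variation distance $1/m$, and given the transcript both runs continue with the same law. So replacing all blocks changes the probability of a stop by at most $k/m$.

Consider the fully simulated run, continued past any stop. Its answers before round $t$ involve only $\alpha_1,\dots,\alpha_{t-1}$. Hence $\Pi_t$ is a function of $\rho_1,\dots,\rho_t$ and of auxiliary randomness independent of $\xi$.

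Fix $j\ge2$ and $l\in\{j,j+1\}$. Condition on the auxiliary randomness and on the chains up to index $l-1$. This fixes $\Pi_{j-1}$. The entries of $\rho_l$ are then independent and centered, have variance at most $H^2/p_0$, and lie in intervals of length $H/p_0$. Thus

$$\mathbb E\|\Pi_{j-1}\rho_l\|\le H\sqrt{k/p_0}\le H/p_0.$$

By Theorem 2.3, with probability at least $1-2k/m^2$, every $j$ satisfies

$$\|\Pi_{j-1}\alpha_j\|\le\frac{2H}{p_0}\big(1+2\sqrt{\log m}\big)\le3000\,k^{3/2}\log m\le\sqrt{d/2},$$

provided $c_1$ is small. So the real run is stopped with probability $O(k/m)=o(1)$.

Finally apply Lemma 5.1(b) to each block $j>k/2$ of the real run, again conditioning on $\xi$ and the other blocks. If there is no stop, the output $x$ was submitted before round $j$. Its part $x^{(j)}$ therefore lies in the span of the queries $z_t$ to block $j$. With probability $1-o(1)$, all these blocks satisfy $\|x^{(j)}-v_j\|^2\ge1-m^{-2}$. Then

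$$\|x-\hat x\|^2\ge\frac k2(1-m^{-2})>\frac14\|\hat x\|^2.\qquad∎$$

**Remark 5.3** (limits of averaging). A step with any batch costs at most two products. So Theorem 5.2 bounds the number of iterations of (2) for every batch size, whenever the weights are computed from $b$ and earlier products. Sparsity is essential here: if (3) holds on all of $\mathbb R^n$, polylogarithmically many products suffice [7]. The bounds under Assumption 1 are as follows.

| Method | Products for constant relative accuracy |
|---|---|
| Mirror prox [9], via Section 3.1 | $\tilde O((\beta s)^{1/2})$ |
| Game solver [10], via Section 3.1 | $\tilde O((\beta s)^{1/3})$ |
| Algorithm 1 | $\tilde O((\beta s)^{1/4})$ |
| Any product algorithm, worst case with $\beta=O(\log s)$ | $\Omega(s^{1/4}/\sqrt{\log s})$ |

## 6 Conclusion

Under Assumption 1, a constant number of well weighted sparse Kaczmarz steps halves the error bound. For $\beta$ of order $\log s$ and dimensions up to a sufficiently large fixed power of $s$, the worst-case cost of recovery to constant accuracy is $s^{1/4}$ products, up to logarithmic factors.

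The results are theoretical. The constants and logarithmic factors are large, and we make no claim about practical speed. The lower bound does not cover algorithms with other access to $A$, such as its entries or exact row norms. The optimal dependence on large $\beta$ remains open, as does the best trade-off between total work and the number of parallel steps.

## References

1. L. Tondji, D. A. Lorenz. Faster randomized block sparse Kaczmarz by averaging. arXiv:2203.10838, 2022.
2. D. A. Lorenz, S. Wenger, F. Schöpfer, M. Magnor. A sparse Kaczmarz solver and a linearized Bregman method for online compressed sensing. ICIP, 2014.
3. F. Schöpfer, D. A. Lorenz. Linear convergence of the randomized sparse Kaczmarz method. Math. Program. 173, 2019.
4. J. D. Moorman, T. K. Tu, D. Molitor, D. Needell. Randomized Kaczmarz with averaging. BIT 61, 2021.
5. L. Tondji, I. Necoara, D. A. Lorenz. Acceleration and restart for the randomized Bregman-Kaczmarz method. arXiv:2310.17338, 2023.
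6. L. Tondji, A. A. Mahamat, I. Tondji. Accelerated exact recovery from noisy data via averaging and noise-aware adaptive Bregman-Kaczmarz. arXiv:2607.16003, 2026.
7. A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.
8. J. A. Kelner, J. Li, A. Liu, A. Sidford, K. Tian. Semi-random sparse recovery in nearly-linear time. COLT, 2023.
9. A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. 15, 2004.
10. I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. Preprint, 2026.
11. G. Kornowski, O. Shamir. The oracle complexity of simplex-based matrix games. COLT, 2025.
12. M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
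13. M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
14. Y. Dong, S. B. Hopkins, J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. NeurIPS, 2019.
15. I. Diakonikolas, D. M. Kane, A. Pensia, T. Pittas. Streaming algorithms for high-dimensional robust statistics. ICML, 2022.
16. P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman, S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. STOC, 2011.
17. A. Juditsky, A. Kulunchakov, H. Tsyntseus. Sparse recovery by reduced variance stochastic approximation. arXiv:2006.06365, 2020.
18. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
19. Q. Berthet, P. Rigollet. Optimal detection of sparse principal components in high dimension. Ann. Statist. 41, 2013.
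20. S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
21. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
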